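\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\proj}{\operatorname{Proj}_Q}
\newcommand{\Ev}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Adaptive Accelerated Gradient Descent for Convex Stochastic Optimization with Unknown Noise and Exact Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an accelerated mini-batch method for differentiable convex problems with stochastic gradients and exact function values. The method is not told the Lipschitz constant $L$ of the gradient or the variance $D$. About the distance $R$ to the solution it needs only a crude lower guess. With high probability it reaches accuracy $\eps$, and on that event it uses on average $O(\sqrt{LR^2/\eps})$ iterations and $O(\sqrt{LR^2/\eps}+DR^2/\eps^2)$ stochastic gradients, up to additive logarithmic terms. The same method adapts to H\"older continuous gradients and to noise with infinite variance. It chooses its batch sizes by comparing the sampled gradients with finite differences along a few random directions. We prove that in high dimension the dependence on $D$ is optimal. We also prove that Armijo-type line search cannot replace the random directions: if such a method uses the optimal number of gradients on noiseless problems, then it needs $\Omega(DR^2/\eps^2)$ iterations on a problem where ours needs $O(\log(DR^2/\eps^2))$.
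\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $f$ is convex and differentiable and has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. All norms are Euclidean. A point $x$ is an \emph{$\eps$-solution} if $f(x)-f(x^*)\le\eps$. Smoothness is described by an exponent $\nu\in[0,1]$ and a constant $L$ such that
\begin{equation}\label{eq:holder}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu .
\end{equation}
Values of $f$ can be computed exactly. Gradients come from a stochastic oracle $\nabla f(x,\xi)$, with an independent $\xi$ in every call and $\E\nabla f(x,\xi)=\nabla f(x)$. The main example is $\nu=1$ together with
\begin{equation}\label{eq:variance}
\E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le D.
\end{equation}
Such a pair of oracles appears, for instance, in distributed optimization, when every worker can report a scalar but gradient vectors have to be sampled or compressed.

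An \emph{iteration} is one parallel request for stochastic gradients, whose points and batch sizes are fixed before any of its answers is seen. We count iterations $N$, stochastic gradients $T$ and function values $V$. In the main example, with known parameters, the accelerated mini-batch method needs
\begin{equation}\label{eq:tuned}
N=O\Big(\sqrt{LR^2/\eps}\Big),\qquad T=O\Big(\sqrt{LR^2/\eps}+DR^2/\eps^2\Big)
\end{equation}
\cite{lan}, and these are the classical optimal bounds for first-order methods \cite{ny,woodworth}. Getting both at once requires the right batch size, which depends on the parameters. Batches that are too small waste iterations, and batches that are too large waste samples.

Dvinskikh et al.\ \cite{source} proposed to let an Armijo-type line search choose the stepsize and the batch size together, with the aim of adapting to both $L$ and $D$. Their analysis uses the oracles described above. However, their batch size is computed from a given upper bound on the noise, and $T$ scales with this bound. Their theorems for adaptive convex methods also assume light tails and a known interval $[\underline L,\bar L]\ni L$, and lose a factor $(\bar L/\underline L)^3$ in $T$. Other analyses of stochastic line search assume gradient estimates that are accurate with a prescribed probability \cite{cartis,paquette,zhang}, see the survey \cite{berahas}. The usual way to ensure this is again a known noise bound. The norm test \cite{byrd,friedlander} is analysed in an idealized form, while its practical form relies on the sample variance.

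Another group of methods does without line search. AdaGrad-type methods adapt to smoothness and noise when the diameter is known \cite{kavis,rodomanov}. The distance can also be learned, with logarithmic losses and further conditions on the noise \cite{kreisler,zhao}. These methods do not choose the batch size. Ji and Lan \cite{jilan} do choose it, and they need only sampled function values. They estimate the variance from additional batches and impose a regularity condition on the sampled functions, and their bound on $T$ contains the squared ratio of the initial distance to a user's guess. When neither the noise nor the distance is known, lower bounds show that methods without exact function values must pay for it \cite{carmonhinder,attia,khaled}. The obstacle goes back to Bahadur and Savage \cite{bahadur}: a batch may have a small sample variance only because a rare large value has not yet appeared in it. Table~\ref{tab} compares the accelerated methods.

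\begin{table}[t]
\centering\small
\begin{tabular}{lccccc}
\toprule
Paper & Smooth & Noise & Dist & Btch & Values\\
\midrule
Lan '12 & $\times$ & $\times$ & $\times$ & $\times$ & none\\
Dvinskikh et al.\ '19 & $\times$ & $\times$ & $\surd$ & $\surd$ & exact\\
Kavis et al.\ '19, Rodomanov et al.\ '24 & $\surd$ & $\surd$ & $\times$ & $\times$ & none\\
Kreisler et al.\ '24 & $\surd$ & $\times$ & $\surd$ & $\times$ & none\\
Ji \& Lan '26 & $\surd$ & $\surd$ & $\times$ & $\surd$ & sampled\\
\textbf{This paper} & $\surd$ & $\surd$ & $\surd$ & $\surd$ & exact\\
\bottomrule
\end{tabular}
\caption{A tick under Smooth, Noise or Dist means that, under the assumptions of the paper in question, its bounds need neither an upper bound nor an accurate guess for the smoothness constant, the noise level or the distance. Btch means that the method chooses its batch sizes. The last column shows which function values it uses.}\label{tab}
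\end{table}

In this paper we reach the goal of \cite{source} in the same oracle model, by using function values in a different way. A finite difference along a random direction $v$ gives $\la\nabla f(y),v\ra$. A few such numbers determine the norm of the \emph{actual} error of a gradient estimate up to a constant factor, in any dimension. This includes the error caused by rare values that have not been sampled. Our results are the following.
\begin{itemize}
\item Theorem~\ref{th:main} analyses a method whose inputs are $x^0$, $\eps$, a confidence level $\alpha$ and an initial radius $\rho_1\le R$. With probability $1-\alpha$ it finds an $\eps$-solution. In the main example its expected costs on this event are \eqref{eq:tuned}, plus $O(\log(2R/\rho_1))$ in both bounds and $O(\log(2+DR^2/\eps^2))$ in $N$. For fixed $\alpha$ it uses a doubly logarithmic number of function values per iteration, plus a logarithmic number in total. The theorem covers every $\nu$ (the count of function values needs $\nu>0$) and noise without a finite variance. Its assumptions on smoothness and noise level are needed only within distance $6R$ of $x^0$.
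\item Theorem~\ref{th:lower} shows that the dependence on $D$ cannot be improved if the number of function values is at most a small fraction of the dimension. The term $DR^2/\eps^2$ in $T$ is necessary, and a method that attains it without knowing $D$ needs $\Omega(\log(DR^2/\eps^2))$ iterations.
\item Theorem~\ref{th:armijo} shows that no line search along the sampled gradients can give such a result. The same holds for every deterministic method with a dimension-free number of function values. If a method of either kind satisfies \eqref{eq:tuned} on noiseless problems, then on some problem with $LR^2/\eps=O(1)$ it needs $\Omega(DR^2/\eps^2)$ iterations. On that problem it gains nothing from mini-batching.
\end{itemize}

Being able to measure errors does not by itself give \eqref{eq:tuned}. Gradients that are selected by a test are biased, and the accelerated method accumulates bias. Asking for accuracy $\eps/R$ in every step would cost $DR^2/\eps^2$ samples per step. We therefore test the \emph{accumulated} error and double a sample budget when the test fails. A restart after each failure could multiply $N$ by $\log T$, so the work already done has to be kept. Two devices make this possible. One component of every gradient is replaced by its measured value, which makes the loss of a whole block of steps quadratic in its accumulated error. After a failure, the averaged gradient of the block is estimated again, and the doubling of the budget pays for this.

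Several ingredients are known. Verification along random directions is due to Freivalds \cite{freivalds}, and we use the norm sketch of \cite{ams,achlioptas}. The inner steps follow the universal method of similar triangles \cite{nesterov,gasnikov}. The correction after a block is an extragradient step in the spirit of \cite{monteiro}. The lower bounds use chain functions and resisting oracles \cite{ny,cdhs}, and gradients hidden behind a rare event as in \cite{arjevani,carmonhinder}.

Sect.~\ref{sec:upper} describes the measurements, then an algorithm with a fixed sample budget, then the adaptive algorithm and its complexity. Sect.~\ref{sec:lower} contains the two lower bounds. Two standard probabilistic lemmas are proved in the Appendix.

\section{Stochastic convex optimization}\label{sec:upper}
The method works in \emph{stages}. A stage minimizes $f$ over a ball of radius $\rho$, and the next stage doubles the radius. Within a stage we use the notation
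\begin{equation}\label{eq:params}
Q=\{x:\|x-x^0\|\le\rho\},\qquad \eta=\frac{\eps}{32},\qquad \delta=\frac\eta\rho,\qquad \mu=\frac\eta{\rho^2},
\end{equation}
so that $\delta\rho=\mu\rho^2=\delta^2/\mu=\eta$. We write $\nabla^rf(y)$ for the mean of $r$ fresh stochastic gradients at $y$.

\subsection{Measuring the noise}\label{sec:probes}
\paragraph{Slopes.} For a unit vector $v$ and $t>0$, convexity gives
\[
\frac{f(y)-f(y-tv)}t\le\la\nabla f(y),v\ra\le\frac{f(y+tv)-f(y)}t .
\]
To \emph{measure the slope} at $y$ along $v$, we halve $t$ until the two sides differ by at most $\delta/\sqrt d$ and return the right-hand side. The error is at most $\delta/\sqrt d$. The step $t$ starts at the initial radius $\rho_1$ and is carried over from one measurement to the next. Slopes have the two uses below, and \emph{each use keeps its own copy of $t$}.

\paragraph{Calibration.} To \emph{calibrate} an estimate $g''$ of $\nabla f(y)$ along a vector $w\ne0$ means to replace its component along $w/\|w\|$ by the measured slope. For $w=0$ we change nothing. The result $g$ satisfies
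\begin{equation}\label{eq:calib}
g-\nabla f(y)=P\big(g''-\nabla f(y)\big)+b,\qquad \|b\|\le\delta/\sqrt d,
\end{equation}
where $P$ is the orthogonal projection onto $w^\perp$ and $b$ is a multiple of $w$.

\paragraph{Probes.} A \emph{probe matrix} $\Pi\in\R^{m\times d}$ has independent uniform entries $\pm1/\sqrt m$. Each row is $\sqrt{d/m}$ times a unit vector, so $m$ measured slopes give a vector $s_\Pi(y)$ with
\begin{equation}\label{eq:probe}
\|s_\Pi(y)-\Pi\nabla f(y)\|\le\delta .
\end{equation}

\begin{lemma}\label{lem:sketch}
For a fixed $e\in\R^d$ we have $\E\|\Pi e\|^2=\|e\|^2$ and $\|\Pi e\|\le\sqrt d\,\|e\|$. With probability at least $1-2\exp(-m/11)$,
\begin{equation}\label{eq:sketch}
\tfrac12\|e\|\le\|\Pi e\|\le2\|e\|.
\end{equation}
\end{lemma}

\paragraph{Size of the noise.} Let $e(y)=\nabla f(y,\xi)-\nabla f(y)$. The noise enters our bounds only through the function
\begin{equation}\label{eq:kappa}
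\kappa(\delta)=\inf\Big\{n>0:\ \E\min\Big\{\frac{\|e(y)\|^2}{n\delta^2},\frac{\|e(y)\|}{\delta}\Big\}\le1\ \text{ whenever }\|y-x^0\|\le2R\Big\},
\end{equation}
which the method does not know. It is nonincreasing, and $\kappa(2\delta)\le\kappa(\delta)/4$. Under \eqref{eq:variance} we have $\kappa(\delta)\le D/\delta^2$. More generally, $\min\{t^2/n,t\}\le t^pn^{1-p}$ for $p\in(1,2]$, so
\begin{equation}\label{eq:heavy}
\E\|e(y)\|^p\le\sigma^p\quad\text{implies}\quad\kappa(\delta)\le(\sigma/\delta)^{p/(p-1)}.
\end{equation}
Put $\phi(t)=\min\{t^2,t\}$, and note that $\phi(\lambda t)\le\lambda\phi(t)$ for $\lambda\in[0,1]$. Let $\theta\in(0,1]$, $n\ge\max\{1,\kappa(\theta\delta)\}$, $c>0$ and $r=\lceil nc\rceil$. Then for $\|y-x^0\|\le2R$
\begin{equation}\label{eq:batch}
r\,\E\phi\Big(\frac{c\|e(y)\|}{r\delta}\Big)\le cn\,\E\phi\Big(\frac{\|e(y)\|}{n\delta}\Big)
=c\,\E\min\Big\{\frac{\|e(y)\|^2}{n\delta^2},\frac{\|e(y)\|}{\delta}\Big\}\le c\theta .
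\end{equation}
We combine this bound with a maximal inequality.

\begin{lemma}\label{lem:mart}
If $Y_1,\dots,Y_K$ are martingale differences in a Euclidean space, then
\[
\Prob\Big(\max_{k}\Big\|\sum_{i\le k}Y_i\Big\|>1\Big)\le4\,\E\sum_{i}\phi(\|Y_i\|).
\]
\end{lemma}

In particular, a batch of size at least $\kappa(\delta/8)$ estimates one gradient to accuracy $\delta$ with probability at least $1/2$.

\subsection{Algorithm with a fixed sample budget}
A stage starts with total weight $A=0$ and trial weight $a=1$, and it ends when $A\ge1$. It consists of \emph{phases}, each of which is a call of Algorithm~\ref{alg:phase} with the values of $x,A,a$ left by the previous call.

\begin{algorithm}[ht]
\caption{Monitored Accelerated Gradient Method (one phase)}\label{alg:phase}
\begin{algorithmic}[1]
\REQUIRE Points $x,z\in Q$, weights $A$ and $a$, sample budget $n\ge1$, probe matrix $\Pi$.
\STATE $u:=z$, $B:=0$, $\Gamma:=0$, $W:=0$.
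\WHILE{$A<1$}
\STATE $\tau=a/(A+a)$, \ $y=(1-\tau)x+\tau u$, \ $r=\lceil na/\sqrt{B+a}\,\rceil$.
\STATE In one iteration, draw two independent copies $g',g''$ of $\nabla^rf(y)$.
\STATE $u'=\proj\big(u-\frac a{4\mu}g'\big)$, \ $h=\tau(u'-u)$.
\IF{$(A+a)\big(f(y+h)+f(y-h)-2f(y)\big)>\mu\|u'-u\|^2+\eta a$}
\STATE $a:=a/2$.
\ELSE
\STATE Calibrate $g''$ along $u-z$ to get $g$, and put $u^+=\proj\big(u-\frac a{4\mu}g\big)$.
\STATE $\gamma=(A+a)\big(f(y+h)-f(y)\big)-a\la g,u^+-u\ra-2\mu\|u^+-u\|^2$.
\STATE $\Gamma:=\Gamma+\gamma$, \ $W:=W+a\big(\Pi g-s_\Pi(y)\big)$.
\STATE If $\Gamma>2\eta(B+a)$ or $\|W\|>5\delta\sqrt{B+a}$, end the phase with an \emph{alarm}.
\STATE Record $(y,a)$. Set $x:=y+h$, $u:=u^+$, $A:=A+a$, $B:=B+a$, and then $a:=2a$.
\ENDIF
\ENDWHILE
\ENSURE $x$, $A$, $a$, the recorded pairs $(y_i,a_i)_{i=1}^k$ and $B=\sum_{i}a_i$.
\end{algorithmic}
\end{algorithm}

One pass through the loop is a \emph{trial}. It is \emph{rejected} if it halves $a$, and \emph{accepted} otherwise. An accepted trial that raises no alarm is \emph{kept}. In every trial $a\in\{1,\frac12,\frac14,\dots\}$ and $B+a\le A+a\le2$, and the points $x,y,u$ lie in $Q$. The line search looks at a second difference of $f$. For this reason noise cannot make it reject a small weight.

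\begin{lemma}\label{lem:trials}
Let \eqref{eq:holder} hold within distance $3\rho$ of $x^0$, and put $M=2\max\{1,(64L\rho^{1+\nu}/\eps)^{2/(1+3\nu)}\}$. Whatever the oracle returns, a stage has at most $7M$ kept trials and at most $9M$ rejected trials. This remains true if alarms are ignored from some moment on.
\end{lemma}
\begin{proof}
Call a pair $(A,a)$ \emph{safe} if $a/\sqrt{A+a}\le1/M$. We first show that a safe trial is accepted. Let $\ell=\|u'-u\|$. The second difference is at most $2L(\tau\ell)^{1+\nu}$, and
\[
\mu\ell^2+\eta a\ge(\mu\ell^2)^{\frac{1+\nu}2}(\eta a)^{\frac{1-\nu}2}=\eta\,(\ell/\rho)^{1+\nu}a^{\frac{1-\nu}2}.
\]
So the trial is accepted if
\[
a\,\big(64L\rho^{1+\nu}/\eps\big)^{\frac2{1+3\nu}}\le(A+a)^{\frac{2\nu}{1+3\nu}}.
\]
Since $A+a\le2$ and $2\nu/(1+3\nu)\le1/2$, the right-hand side is at least $\sqrt{(A+a)/2}$. For a safe pair the left-hand side is at most $\sqrt{A+a}/2$, which proves the claim.

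A pair stays safe when $A$ grows, and every $a\le M^{-2}$ is safe. Hence $a\ge1/(2M^2)$ throughout the stage. Consider a kept trial. If $(A,2a)$ is not safe, then $\sqrt{A+a}-\sqrt A\ge a/(2\sqrt{A+a})>1/(4M)$, and there are at most $4M+1$ such trials. If $(A,2a)$ is safe, the trial weight never again falls below $2a$. Trials of this second kind therefore have distinct weights, and there are at most $2+2\log_2M\le2M$ of them. In total at most $7M$ trials are kept. Kept trials double $a$, rejected trials halve it, and alarms do not change it. So at most $7M+\log_2(2M^2)\le9M$ trials are rejected.
\end{proof}

We will use the usual inequality for a projected step. If $\lambda>0$ and $u^+=\proj(u-G/(2\lambda))$, then
\begin{equation}\label{eq:three}
\la G,u^+-w\ra+\lambda\|u^+-u\|^2\le\lambda\|w-u\|^2-\lambda\|w-u^+\|^2\qquad\text{for all }w\in Q.
\end{equation}
For the kept trials of a phase write $e_i=g_i-\nabla f(y_i)$ and $l_i(w)=f(y_i)+\la\nabla f(y_i),w-y_i\ra$. The phase is \emph{good} if
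\begin{equation}\label{eq:good}
\Big\|\sum_{i=1}^ka_ie_i\Big\|\le13\,\delta\sqrt B .
\end{equation}
The next lemma describes the progress of a good phase in terms of the \emph{exact} linear models $l_i$. Its error term is proportional to $B$, although \eqref{eq:good} is of order $\sqrt B$. This is what allows us to add up any number of phases.

\begin{lemma}\label{lem:progress}
Suppose that a good phase moves $(x,A)$ to $(\bar x,A+B)$. Then for all $w\in Q$
\[
(A+B)f(\bar x)\le Af(x)+\sum_{i=1}^ka_il_i(w)+8\mu\|w-z\|^2+12\eta B .
\]
\end{lemma}
\begin{proof}
Consider one kept trial and omit its index. Convexity and the identity $A(x-y)+a(u-y)=0$ give $(A+a)f(y)\le Af(x)+a\,l(u)$. From the definition of $\gamma$ and \eqref{eq:three},
\begin{align*}
(A+a)f(y+h)&\le Af(x)+a\,l(u)+a\la g,w-u\ra+2\mu\|w-u\|^2-2\mu\|w-u^+\|^2+\gamma\\
&=Af(x)+a\,l(w)+a\la e,w-u\ra+2\mu\|w-u\|^2-2\mu\|w-u^+\|^2+\gamma .
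\end{align*}
Because $g$ is calibrated along $u-z$, \eqref{eq:calib} gives $\la e,z-u\ra\le2\delta\rho=2\eta$. Hence $\la e,w-u\ra\le\la e,w-z\ra+2\eta$.

We now sum over the kept trials. The first one has $u=z$. The last one raised no alarm, so $\sum_i\gamma_i\le2\eta B$. This gives
\[
(A+B)f(\bar x)\le Af(x)+\sum_ia_il_i(w)+\Big\la\sum_ia_ie_i,\,w-z\Big\ra+2\mu\|w-z\|^2+4\eta B .
\]
By \eqref{eq:good}, the inner product is at most $\frac{169\delta^2B}{24\mu}+6\mu\|w-z\|^2\le8\eta B+6\mu\|w-z\|^2$.
\end{proof}

It remains to show that the alarm detects a violation of \eqref{eq:good}, and that it is rare when the budget is large enough. From now on $\theta=2^{-13}$.

\begin{lemma}\label{lem:alarm}
Condition on the history before a phase, and let $\Pi$ be a fresh probe matrix with $m$ rows.
\begin{enumerate}
\item[(a)] The phase is good with probability at least $1-2\exp(-m/11)$.
\item[(b)] The phase uses at most $46n$ stochastic gradients plus two for each of its trials.
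\item[(c)] If $\rho\le2R$ and $n\ge\kappa(\theta\delta)$, an alarm has probability at most $1/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the \emph{free run} be the same phase with alarms ignored. The actual phase is an initial part of it. The free run has a bounded number of trials by Lemma~\ref{lem:trials}, since \eqref{eq:holder} holds on every ball with $\nu=0$ and some $L$. Its points, weights and gradient estimates are independent of $\Pi$, because calibration has its own finite-difference step.

(a) Suppose that in the free run \eqref{eq:good} fails after some accepted trial. Take the first such trial, and let $\Delta$ and $B$ be the sums of $a_ie_i$ and of $a_i$ up to and including it. They are independent of $\Pi$. If \eqref{eq:sketch} holds for $\Delta$, then at this trial \eqref{eq:probe} and $B\le2$ give
\[
\|W\|\ge\|\Pi\Delta\|-\delta B>(6.5-\sqrt2)\,\delta\sqrt B>5\delta\sqrt B .
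\]
So the actual phase ends without keeping this trial, and it is good. Lemma~\ref{lem:sketch} gives the probability.

(b) For trial $t$ of the free run put $c_t=a/\sqrt{B+a}$, so that its batch size is $r_t=\lceil nc_t\rceil$. Since $c_t\le2(\sqrt{B+a}-\sqrt B)$, the sum of $c_t$ over accepted trials is at most $2\sqrt2$. Group each accepted trial with the rejected trials immediately before it. Within a group, $c_t$ decreases at each step by a factor of at least $\sqrt2$. The first trial of the first group has $c_t\le1$. In the first trial of any other group, $c_t$ is at most twice its value in the preceding accepted trial. Therefore
\begin{equation}\label{eq:sumc}
\sum_tc_t\le\frac{1+4\sqrt2}{1-1/\sqrt2}\le23 .
\end{equation}
A trial uses $2r_t\le2nc_t+2$ samples, and (b) follows.

(c) Let $e_t'$ and $e_t''$ be the errors of $g'$ and $g''$ in trial $t$ of the free run, and let $P_t$ be the projection from \eqref{eq:calib}. Consider the two conditions
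\begin{equation}\label{eq:quiet}
\sum_tc_t^2\big(\|e_t'\|^2+\|e_t''\|^2\big)\le\delta^2,\qquad
\max_k\Big\|\sum_{t\le k,\ t\text{ accepted}}c_t\Pi P_te_t''\Big\|\le\delta .
\end{equation}
We reveal $\Pi$ first and then the samples one at a time, in each trial those of $g'$ before those of $g''$.

The first sum in \eqref{eq:quiet} is the squared norm of the final value of a martingale in a direct sum of copies of $\R^d$, one copy for each batch. A sample with error $e$ in trial $t$ adds $c_te/r_t$ to the copy of its batch. By Lemma~\ref{lem:mart}, \eqref{eq:batch} and \eqref{eq:sumc}, the first condition fails with probability at most $4\cdot2\cdot23\,\theta$.

Acceptance is decided by $g'$ alone, so the second sum in \eqref{eq:quiet} is also a martingale. Its increments are $c_t\Pi P_te/r_t$. For fixed $w$ we have $\E\phi(\|\Pi w\|)\le\min\{\E\|\Pi w\|^2,\E\|\Pi w\|\}\le\phi(\|w\|)$. As the free run is independent of $\Pi$, we may integrate over $\Pi$ first in the bound of Lemma~\ref{lem:mart}, and then apply \eqref{eq:batch} and \eqref{eq:sumc}. The second condition thus fails with probability at most $4\cdot23\,\theta$. The total is $276\,\theta<1/16$.

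We check that \eqref{eq:quiet} excludes an alarm. In an accepted trial, the line search test and the inequality $f(y-h)\ge f(y)-\la\nabla f(y),h\ra$ give
\[
(A+a)\big(f(y+h)-f(y)\big)\le a\la\nabla f(y),u'-u\ra+\mu\|u'-u\|^2+\eta a .
\]
Substitute this into $\gamma$, write $\nabla f(y)=g-e$, and apply \eqref{eq:three} to $u'$ with $w=u^+$. We obtain
\begin{align*}
\gamma&\le\eta a+a\la e-e',u'-u^+\ra-2\mu\|u'-u^+\|^2-a\la e,u'-u\ra-\mu\|u'-u\|^2\\
&\le\eta a+\frac{a^2\|e-e'\|^2}{8\mu}+\frac{a^2\|e\|^2}{4\mu}
\le\eta a+\frac{a^2}{2\mu}\big(\|e'\|^2+\|e''\|^2+\delta^2\big),
\end{align*}
where the last step uses $\|e\|^2\le\|e''\|^2+\delta^2$, which follows from \eqref{eq:calib}.

Number the accepted trials by $i$ and put $B_i=a_1+\dots+a_i$, so that $a_i=c_i\sqrt{B_i}\le1$. By the first condition in \eqref{eq:quiet}, after $k$ accepted trials
\[
\Gamma\le\eta B_k+\frac{\delta^2B_k+\delta^2B_k}{2\mu}=2\eta B_k .
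\]
The second condition and summation by parts give $\|\sum_{i\le k}a_i\Pi P_ie_i''\|\le2\delta\sqrt{B_k}$. The calibration errors satisfy $\|\Pi b_i\|\le\delta$, and the probe errors satisfy \eqref{eq:probe}. Hence $\|W\|\le2\delta\sqrt{B_k}+2\delta B_k\le5\delta\sqrt{B_k}$, and no alarm is raised.
\end{proof}

\subsection{Adaptive algorithm}
Algorithm~\ref{alg:main} adjusts the budget and the radius. After an alarm it does not restart. It estimates the weighted sum of the gradients at the recorded points again, now to accuracy of order $\delta B$, and uses this estimate to move the center $z$. The $j$-th test uses $m_j=\lceil11\ln(4j^3/\alpha)\rceil$ probes.

\begin{algorithm}[ht]
\caption{Adaptive Accelerated Gradient Method with Random Probes}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Starting point $x^0$, accuracy $\eps$, confidence level $\alpha\in(0,1/2]$, initial radius $\rho_1>0$.
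\STATE $n:=1$, $j:=0$.
\FOR{$s=1,2,\dots$}
\STATE Take $\rho=\rho_s=2^{s-1}\rho_1$ in \eqref{eq:params}. Set $x:=x^0$, $z:=x^0$, $A:=0$, $a:=1$.
\WHILE{$A<1$}
\STATE $j:=j+1$. Run Algorithm~\ref{alg:phase} with a fresh probe matrix of $m_j$ rows.
\STATE If it ended with an alarm, set $n:=\max\{2n,k\}$.
\IF{it ended with an alarm and $k\ge1$}
\STATE Start a new probe matrix $\Pi$ with no rows.
\LOOP
\STATE $j:=j+1$. Extend $\Pi$ to $m_j$ rows by fresh signs, and rescale it. Measure the slopes along the new rows at $y_1,\dots,y_k$.
\STATE In one iteration, compute $G=\sum_ia_i\nabla^{r_i}f(y_i)$ with $r_i=\lceil na_i/B\rceil$.
\STATE If $\|\Pi G-\sum_ia_is_\Pi(y_i)\|\le2\delta B$, leave the loop. Otherwise set $n:=2n$.
\ENDLOOP
\STATE $z:=\proj\big(z-G/(16\mu)\big)$.
\ENDIF
\ENDWHILE
\STATE Output $x^s:=x$ and set $n:=\max\{n/2,1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
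Let $f$ be convex and differentiable, with exact values and unbiased stochastic gradients. There is an event $\Ev$ of probability at least $1-\alpha$ with the following properties.
\begin{enumerate}
\item[(a)] On $\Ev$, every output of Algorithm~\ref{alg:main} satisfies $f(x^s)\le\min\{f(w):\|w-x^0\|\le\rho_s\}+\eps$.
\item[(b)] Let $R\ge\max\{\rho_1,\|x^0-x^*\|\}$, and let \eqref{eq:holder} hold within distance $6R$ of $x^0$ for some $\nu\in[0,1]$. Put
\[
N_*=1+\log_2\frac R{\rho_1}+\Big(\frac{LR^{1+\nu}}\eps\Big)^{\frac2{1+3\nu}},\qquad
T_*=N_*+\kappa\Big(\frac{\eps}{2^{19}R}\Big),
\]
and assume $T_*<\infty$. Count $N,T,V$ up to the end of the first stage with $\rho_s\ge R$, whose output is an $\eps$-solution on $\Ev$. Then
\[
\E[N\mid\Ev]=O(N_*+\log T_*),\qquad \E[T\mid\Ev]=O(T_*).
\]
If $\nu>0$, then also
\[
\E[V\mid\Ev]=O\Big((N_*+\log T_*)\log\frac{\log(4T_*R/\rho_1)}\alpha+\frac{\log(2dN_*)}\nu\Big).
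\]
\end{enumerate}
All constants in $O(\cdot)$ are absolute.
\end{theorem}

Thus, apart from $O(N_*)$ samples, the whole optimization costs a constant times the batch size \eqref{eq:kappa} for a single gradient at accuracy of order $\eps/R$. Under \eqref{eq:variance} this is $O(DR^2/\eps^2)$. Under \eqref{eq:heavy} it is $O\big((2^{19}\sigma R/\eps)^{p/(p-1)}\big)$, and the method knows neither $\sigma$ nor $p$.

\begin{proof}
\emph{The event $\Ev$.} For a phase write $S=\sum_ia_i\nabla f(y_i)$. A pass through the inner loop of Algorithm~\ref{alg:main} will be called an \emph{attempt}. It is \emph{good} if \eqref{eq:sketch} holds for $e=G-S$. Phases and attempts together are the \emph{tests}, and $j$ numbers them. Let $\Ev$ be the event that all tests are good.

Each probe matrix serves either one phase or one sequence of attempts. Condition on the history before the matrix is started, and let $j_0$ be the number of its first test. In the case of attempts, we may generate in advance the vectors $G$ for the budgets $n,2n,4n,\dots$. They are independent of the rows of $\Pi$. By Lemma~\ref{lem:alarm}(a) or Lemma~\ref{lem:sketch}, the probability that this matrix serves a test that is not good is at most $\sum_{j\ge j_0}\alpha/(2j^3)$. At most one matrix is started at each $j_0$. Summing over $j_0$ gives $\Prob(\Ev^c)\le\frac\alpha2\sum_jj^{-2}<\alpha$.

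By \eqref{eq:probe} and \eqref{eq:sketch}, a good attempt has two properties:
\begin{equation}\label{eq:attempt}
\text{if it leaves the loop, }\|G-S\|\le6\delta B;\qquad\text{if it does not, }\|G-S\|>\delta B/2 .
\end{equation}

\emph{Accuracy.} Work on $\Ev$, and fix a completed stage and $w\in Q$. Consider a phase with an alarm and $k\ge1$, after which $z$ is moved to $z^+$. By convexity, \eqref{eq:three} and \eqref{eq:attempt},
\begin{align*}
\sum_ia_il_i(z^+)+8\mu\|z^+-z\|^2&\le Bf(w)+\la G,z^+-w\ra+8\mu\|z^+-z\|^2+\la S-G,z^+-w\ra\\
&\le Bf(w)+8\mu\|w-z\|^2-8\mu\|w-z^+\|^2+12\eta B .
\end{align*}
Lemma~\ref{lem:progress} at the point $z^+$ now gives
\[
(A+B)f(\bar x)\le Af(x)+Bf(w)+8\mu\|w-z\|^2-8\mu\|w-z^+\|^2+24\eta B .
\]
A phase with $k=0$ changes none of $x,z,A$. For the last phase, Lemma~\ref{lem:progress} at the point $w$ gives the same inequality without the term containing $z^+$. We sum over the phases and divide by the final weight $A\ge1$:
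\[
f(x^s)-f(w)\le8\mu\rho^2+24\eta=32\eta=\eps .
\]
This proves (a).

\emph{The budget.} Let $K$ be the first stage with $\rho_K\ge R$. Then $\rho_K\le2R$ and $K\le2+\log_2(R/\rho_1)$. Let $M_s$ and $\delta_s$ be the values of $M$ and $\delta$ in stage $s$, and put $n_s^*=\max\{7M_s,\kappa(\theta\delta_s)\}$. The exponent of $\rho$ in the definition of $M$ is at least one. Also $\kappa(\theta\delta_{s-1})\le\kappa(\theta\delta_s)/4$ and $\theta\delta_K\ge\eps/(2^{19}R)$. Therefore
\begin{equation}\label{eq:sums}
\sum_{s\le K}M_s=O(N_*),\qquad\sum_{s\le K}n_s^*=O(T_*).
\end{equation}

Suppose that a test in stage $s\le K$ starts with $n\ge n_s^*$, and condition on the history before it. If it is a phase, an alarm has probability at most $1/16$ by Lemma~\ref{lem:alarm}(c). If it is an attempt, apply Lemma~\ref{lem:mart} to $2(G-S)/(\delta B)$. Using $\phi(2t)\le4\phi(t)$ and \eqref{eq:batch} with $c=a_i/B$, we get
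\[
\Prob\big(\|G-S\|>\delta B/2\big)\le16\,\theta<1/16 .
\]
The budget can grow again in this stage only if the next phase raises an alarm, or if the current test is an attempt and does not leave the loop. By \eqref{eq:attempt}, the probability that it grows again, with all tests up to that moment good, is at most $1/8$.

Let $n_s$ be the largest budget in stage $s$, with $n_0=1$. Let $X_s$ be the number of increases in stage $s$ that start from a budget at least $n_s^*$. Let $\Ev_s\supset\Ev$ be the event that all tests of the first $s$ stages are good. By the previous paragraph, given the history before stage $s$, the event $\{X_s\ge i\}\cap\Ev_s$ has probability at most $8^{-i}$. In particular the stage ends almost surely on $\Ev_s$. Moreover, the conditional expectation of $2^{X_s}\mathbf 1_{\Ev_s}$ is at most $1+\sum_{i\ge1}2^{i-1}8^{-i}=7/6$.

By Lemma~\ref{lem:trials} we always have $k\le n_s^*$. So an increase from below $n_s^*$ ends at most at $2n_s^*$, and every other increase is a doubling. Thus $n_s\le(n_{s-1}/2+2n_s^*)\,2^{X_s}$, and
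\[
\E[n_s\mathbf 1_{\Ev_s}]\le\tfrac7{12}\,\E[n_{s-1}\mathbf 1_{\Ev_{s-1}}]+\tfrac73\,n_s^* .
\]
Summing over $s$ and using \eqref{eq:sums} and $\Prob(\Ev)\ge1/2$, we obtain
\begin{equation}\label{eq:budget}
\sum_{s\le K}\E[n_s\mid\Ev]=O(T_*).
\end{equation}

\emph{Iterations.} Let $U$ be the number of increases of the budget in the first $K$ stages. Each increase at least doubles $n$, and the end of a stage at most halves it. Hence $U\le K+\log_2n_K$. There are at most $U$ alarms and at most $U$ attempts. By Lemma~\ref{lem:trials},
\begin{equation}\label{eq:N}
N\le16\sum_{s\le K}M_s+2U=O(N_*+\log n_K).
\end{equation}
Jensen's inequality and \eqref{eq:budget} give the bound on $N$.

\emph{Stochastic gradients.} An attempt uses at most $n+k\le2n$ samples. Within a stage, each value of the budget serves at most one phase and one attempt, and consecutive values differ by a factor of at least two. By Lemma~\ref{lem:alarm}(b), $T\le96\sum_{s\le K}n_s+2N$. The bound on $T$ follows from \eqref{eq:budget}.

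\emph{Function values.} A finite-difference step $t\le R$ is halved only if $2Lt^\nu>\delta/\sqrt d\ge\eps/(64R\sqrt d)$. Since $LR^{1+\nu}/\eps\le N_*^2$, each of the two steps is halved at most $1+\nu^{-1}\log_2(128\sqrt d\,N_*^2)$ times, and a halving costs two values.

Let $J\le K+2U$ be the number of tests. Apart from halvings, a trial uses at most $5+2m_J$ values. A recorded point uses at most $2m_J$ further values in all attempts together. It remains to bound $\E[Nm_J\mid\Ev]$. By \eqref{eq:budget} and Markov's inequality, $Z=\max\{0,\log_2(n_K/T_*)\}$ satisfies $\Prob(Z>t\mid\Ev)=O(2^{-t})$. By \eqref{eq:N} and the bound on $J$,
\[
Nm_J=O\Big((1+Z)^2\,(N_*+\log T_*)\log\frac{\log(4T_*R/\rho_1)}\alpha\Big).
\]
Taking the conditional expectation completes the proof.
\end{proof}

\subsection{Remarks on implementation}
The proof of part (a) uses neither the unbiasedness of the oracle nor any moment bound. With probability $1-\alpha$, a faulty oracle that does not see the probes can delay a stage, possibly forever, but cannot make its output wrong.

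The algorithm has no stopping rule, since it does not know $R$. The user can keep the output with the smallest value of $f$, and part (a) states on which ball this point is $\eps$-optimal. A guess $\rho_1$ that is too small costs only the additive term $\log_2(R/\rho_1)$. A guess larger than $\|x^0-x^*\|$ replaces this distance in the bounds.

If directional derivatives can be computed directly, for example by forward-mode differentiation, they can replace the finite differences. The last term in the bound on $V$ then disappears, and that bound also holds for $\nu=0$. The attempts return to the points of the last phase, so these points must be stored. All other iterations use a single point. We have not tried to optimize the numerical constants.

\section{Lower bounds}\label{sec:lower}
In this section $x^0=0$, $\nu=1$, and \eqref{eq:holder} and \eqref{eq:variance} hold on all of $\R^d$. A method may compute function values one after another between its iterations. It \emph{finds} an $\eps$-solution when it evaluates $f$ at such a point. We use the Huber function, $H(v)=\|v\|^2/2$ for $\|v\|\le1$ and $H(v)=\|v\|-1/2$ otherwise. It is convex, and its gradient is $1$-Lipschitz, has norm at most one and is a multiple of $v$.

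\subsection{Arbitrary methods}
Let $\mathcal P(D)$ be the class of convex problems on $\R^d$ with $L=8\eps$, $R=1$ and variance at most $D$. A randomized method has the \emph{guarantee $(N,T,V)$} on this class if, on each of its problems, with probability at least $0.9$ it finds an $\eps$-solution within $N$ iterations, $T$ stochastic gradients and $V$ function values.

\begin{theorem}\label{th:lower}
Let $V$ be a positive integer, $d\ge134V$ and $D\ge64\eps^2$.
\begin{enumerate}
\item[(a)] If a method has the guarantee $(N,T,V)$ on $\mathcal P(D)$, then $T\ge D/(256\eps^2)$.
\item[(b)] Let $C\ge1$. If one method has the guarantee $(N,CD'/\eps^2,V)$ on $\mathcal P(D')$ for every $D'\in[64\eps^2,D]$, then
\[
N\ge\frac14\Big\lfloor\log_{256C}\frac D{64\eps^2}\Big\rfloor .
\]
\end{enumerate}
\end{theorem}

By Markov's inequality, Algorithm~\ref{alg:main} with $\rho_1=1$ and $\alpha=1/20$ has such guarantees with $T=O(D'/\eps^2)$, $N=O(\log(D/\eps^2))$ and $V$ logarithmic in $d$. So for large $d$ both parts are tight. The term $\sqrt{LR^2/\eps}$ in Theorem~\ref{th:main} is the classical complexity of the noiseless problem \cite{ny}.

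\begin{proof}
For a unit vector $v$ and $q\in(0,1]$, take $f(x)=8\eps H(x-v)$ and $\nabla f(x,\xi)=\xi\nabla f(x)/q$, where $\xi$ is Bernoulli with mean $q$. This problem is in $\mathcal P(64\eps^2/q)$. The \emph{reference run} is the run in which all stochastic gradients are answered by zero. It does not depend on $q$. Let $F$ be the event that one of the first $V$ points at which the reference run evaluates $f$ is an $\eps$-solution.

First let $v$ be uniform on the sphere. The value $f(x)$ depends on $v$ only through $\la x,v\ra$. Orthonormalize the first $V$ evaluated points in order, and add an arbitrary new direction whenever a point is missing or lies in the span of the earlier vectors. This gives $w_1,\dots,w_V$, where $w_i$ depends only on $\la w_1,v\ra,\dots,\la w_{i-1},v\ra$ and on the randomness of the method. By rotation invariance, the numbers $\la w_i,v\ra$ have the same joint law as $V$ coordinates of $v$. Hence $\E\sum_i\la w_i,v\ra^2=V/d$. An $\eps$-solution is within distance $1/2$ of $v$, so on $F$ this sum is at least $3/4$. Thus $\Prob(F)\le4V/(3d)\le0.01$. We fix a vector $v$ for which $\Prob(F)\le0.01$.

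Let $t_1<t_2<\dots$ be the total numbers of samples after the iterations of the reference run. In the real run let $\tau$ be the index of the first sample with $\xi=1$. Then $\Prob(\tau\le1/(4q))\le1/4$. The two runs agree until the answers of the iteration that contains sample $\tau$ arrive. Outside $F$, this iteration must therefore be completed before an $\eps$-solution is found within $V$ values. So a guarantee $(N,T,V)$ for this $q$ implies
\begin{equation}\label{eq:hit}
\Prob\Big(\text{some }t_i\text{ lies in }\big(\tfrac1{4q},T\big]\Big)\ge0.9-0.25-0.01=0.64 .
\end{equation}
In particular the interval is not empty. With $q=64\eps^2/D$ this proves (a).

For (b), let $J$ be the integer part in the statement, assume $J\ge1$, and put $q_j=(256C)^{-j}$ for $0\le j\le J$. The intervals $(1/(4q_j),64C/q_j]$ with $j<J$ are disjoint and are contained in $(0,1/(4q_J)]$. By \eqref{eq:hit}, the sequence $(t_i)$ misses at most $0.36J$ of them on average. By Markov's inequality it meets at least $J/4$ of them with probability at least $0.52$.

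Now run the method with $q=q_J$. With probability at least $0.52-0.25-0.01>0.1$, the event $F$ does not occur and at least $J/4$ iterations end before sample $\tau$. In this case no $\eps$-solution is found within $J/4$ iterations and $V$ values. Hence $N\ge J/4$.
\end{proof}

\subsection{Methods without random probes}
Following \cite{cdhs}, we call a method \emph{zero-respecting} if every point at which it requests a value or a stochastic gradient is supported on coordinates that were nonzero in some stochastic gradient received earlier. Such a method may be randomized, and its rule for the batch size is arbitrary. The class contains the algorithms of \cite{source}, Armijo and exact line search, minimization over the span of past gradients, the norm test, AdaGrad and Adam.

\begin{theorem}\label{th:armijo}
Let $k\ge2$ be an integer and $T_0\ge1$. Suppose that a method finds an $\eps$-solution with at most $T_0$ gradients on average on every noiseless convex problem with $L=48\eps$ and $R=k$. Suppose also that the method is zero-respecting, or that it is deterministic and the number of function values it needs on these problems is bounded independently of the dimension. Then there is a convex problem with
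\[
L=48\eps,\qquad R=1,\qquad D=128\,T_0\,\eps^2,
\]
on which, with probability at least $1/2$, the method needs at least $k$ iterations to find an $\eps$-solution.
\end{theorem}

If the method satisfies \eqref{eq:tuned} on noiseless problems, we can take $T_0=O(k)$. It then needs $\Omega(DR^2/\eps^2)$ iterations on a problem with $LR^2/\eps=48$, even if it is told $L$. On the same problem Algorithm~\ref{alg:main} with $\rho_1=1$ needs $O(\log(DR^2/\eps^2))$ iterations. The gap remains exponential as long as $T_0$ is polynomial in $k$.

\begin{proof}
For $(x,t)\in\R^k\times\R$ put
\[
\psi(x,t)=\Big(\frac{x_1}{\sqrt k}+t-1,\ x_2-x_1,\ \dots,\ x_k-x_{k-1}\Big),
\]
and define $f_1(x,t)=8\eps H(\psi(x,t))$ and $f_0(x,t)=f_1(x,0)$. The linear part of $\psi$ has squared norm at most $6$, so both functions are convex with $48\eps$-Lipschitz gradients. Both have minimum zero. For $f_0$ it is attained at $x=(\sqrt k,\dots,\sqrt k)$, $t=0$, a point of norm $k$. For $f_1$ it is attained at $x=0$, $t=1$.

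If $x_k=t=0$, then
\[
1=-\psi_1-\frac{\psi_2+\dots+\psi_k}{\sqrt k}\le\sqrt2\,\|\psi\|,
\]
and so $f_0=f_1\ge2\eps$ at this point. Also, if $x$ is supported on its first $i$ coordinates with $i<k$, then $\nabla f_0$ is supported on $x_1,\dots,x_{i+1}$.

Run a zero-respecting method on $f_0$ with exact gradients. All points that it uses before receiving the answers of iteration $k$ have $x_k=t=0$, so none of them is an $\eps$-solution. Hence the number $T'$ of gradients in its first $k-1$ iterations satisfies $\E T'\le T_0$.

Now equip $f_1$ with the oracle $(\nabla_xf_1,\ \xi\,\partial_tf_1/q)$, where $\xi$ is Bernoulli with mean $q=1/(2T_0)$. It is unbiased. Since $|\partial_tf_1|\le8\eps$, its variance is at most $64\eps^2/q=D$. At points with $t=0$ the values of $f_1$ and $f_0$ coincide, and the oracle returns $\nabla f_0$ whenever $\xi=0$. Run the method on $f_1$ with the same internal randomness as on $f_0$. With probability at least $1-q\,\E T'\ge1/2$, the first $T'$ samples have $\xi=0$. The two runs then agree until the answers of iteration $k$ arrive, and no $\eps$-solution of $f_1$ is found before that.

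For a deterministic method, let $V$ bound its number of function values and take $d>T_0+V+k+1$. Replace $x_i$ and $t$ by the inner products with orthonormal vectors $v_i$ and $v_0$, which we choose during the run on $f_0$. In iteration $i<k$, choose $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to all points requested so far, including those of this iteration. Every answer then depends only on vectors that are already chosen. Stop when the method requests iteration $k$, halts, or is about to exceed $T_0$ gradients or $V$ values. Choose the remaining vectors orthogonal to all points answered so far. All these points have $x_k=t=0$, so none of them is an $\eps$-solution. By the assumption on the method, we must therefore have stopped at the request for iteration $k$, with $T'\le T_0$. The comparison with $f_1$ is the same as above.
\end{proof}

We do not know whether the doubly logarithmic factor in the number of function values in Theorem~\ref{th:main} is necessary.

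\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
We may assume $\|e\|=1$. The Frobenius norm of $\Pi$ is $\sqrt d$, which gives the deterministic bound. We have $\|\Pi e\|^2=\frac1m\sum_{i=1}^mX_i$, where the $X_i$ are independent copies of $X=\la v,e\ra^2$ and $v$ is a vector of independent signs. Direct expansion gives $\E X=1$ and $\E X^2\le3$.

From $\exp(-t)\le1-t+t^2/2$ for $t\ge0$ we get $\E\exp(-X/4)\le1-\frac14+\frac3{32}\le\exp(-5/32)$. Hence
\[
\Prob\Big(\sum_iX_i\le m/4\Big)\le\exp\Big(\frac m{16}-\frac{5m}{32}\Big)\le\exp(-m/11).
\]
For the upper tail, let $\zeta$ be an independent standard normal variable. Then
\[
\E\exp(X/4)=\E\exp\big(\zeta\la v,e\ra/\sqrt2\big)\le\E\exp(\zeta^2/4)=\sqrt2 ,
\]
and $\Prob(\sum_iX_i\ge4m)\le2^{m/2}\exp(-m)\le\exp(-m/11)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Let $Y_i'$ be $Y_i\mathbf 1\{\|Y_i\|\le1\}$ minus its conditional mean given the past. Define $Y_i''$ in the same way from $Y_i\mathbf 1\{\|Y_i\|>1\}$. Then $Y_i=Y_i'+Y_i''$. Kolmogorov's maximal inequality and Markov's inequality give
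\begin{align*}
\Prob\Big(\max_k\Big\|\sum_{i\le k}Y_i'\Big\|>\frac12\Big)&\le4\,\E\sum_i\|Y_i\|^2\,\mathbf 1\{\|Y_i\|\le1\},\\
\Prob\Big(\sum_i\|Y_i''\|>\frac12\Big)&\le4\,\E\sum_i\|Y_i\|\,\mathbf 1\{\|Y_i\|>1\}.
\end{align*}
The right-hand sides add up to $4\,\E\sum_i\phi(\|Y_i\|)$.
\end{proof}

\end{document}
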